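# Beyond the Sphere: Which Activations Give Sobolev Neural Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzmüller and Schölpple identified the RKHSs of the neural tangent kernel (NTK) and the neural network Gaussian process (NNGP) kernel as Sobolev spaces, for inputs on the sphere and activations whose only non-smoothness is at zero. We remove both restrictions. For networks with randomly initialized biases, we determine both RKHSs on every bounded input set and at every depth. The activations may differ between layers and may have many kinks, fractional singularities, or no point of smoothness at all. The Sobolev exponent is determined by their Gaussian moduli of smoothness. Our condition is also necessary: it describes exactly those activations whose NTK generates a given Sobolev space for all positive hyperparameters.

## 1 INTRODUCTION

Infinitely wide networks in the neural tangent parametrization are described by two kernels: the NNGP kernel at initialization and the NTK during training (Jacot et al., 2018). Applying kernel theory to these networks requires knowing the associated reproducing kernel Hilbert spaces (RKHSs).

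Holzmüller and Schölpple (2026), cited below as HS, determine these spaces on $\mathbb S^d$ for activations that are smooth away from zero. If the first derivative that jumps at zero is the $q$-th, with $q\ge1$, they typically obtain $H^{d/2+q+1/2}(\mathbb S^d)$ for the NNGP kernel and $H^{d/2+q-1/2}(\mathbb S^d)$ for the NTK. They propose an extension to Euclidean inputs. They also conjecture that other locations of the non-smoothness give similar results, and that the least smooth activation decides when layers differ.

Euclidean inputs pose a new difficulty, since spherical harmonics no longer diagonalize the kernels. For powers of the ReLU, homogeneity can be used to return to the sphere. This reduction is unavailable already for ELU.

**Contribution.** Our main result, Theorem 4, and its companions strengthen the finite-smoothness part of the main theorem of HS in four ways:

- We replace the sphere by an arbitrary bounded subset of $\mathbb R^D$, for networks with randomly initialized biases.
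- We replace piecewise smoothness by a condition on a modulus of smoothness. This includes kinks at arbitrary locations and yields every Sobolev exponent above $D/2$.
- We allow a different activation in each layer. The least smooth one decides whenever the NTK exists, while the exponents of rougher activations multiply.
- We prove a converse (Theorem 6). For the NTK, and for the NNGP kernel in the corresponding range, our condition on the activation cannot be weakened.

Section 2 fixes the setting, Section 3 states the results, and Section 4 outlines the proof. Sections 5–7 discuss implications, related work and remaining questions. Complete proofs are in the appendices.

## 2 PRELIMINARIES

Let $\|\cdot\|_r$ be the norm of $L_2(\mathcal N(0,r^2))$. A measurable $f:\mathbb R\to\mathbb R$ is *admissible* if $\|f\|_r<\infty$ for all $r>0$. We identify admissible functions that agree almost everywhere.

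**Neural kernels.** For a kernel $k$, let $T_fk(x,y)=\mathbb E[f(U)f(V)]$, where $(U,V)$ is centered Gaussian and its covariance is the Gram matrix of $k$ at $x,y$.

**Definition 1.** Let $L\ge2$, $\sigma_w>0$, $\sigma_b,\sigma_i\ge0$ and $\beta=\sigma_b\sigma_i$. For activations $\varphi_1,\dots,\varphi_{L-1}$, the NNGP kernel $k_L$ and the NTK $\Theta_L$ on $\mathbb R^D$ are given by
$$
\begin{aligned}
k_1(x,y)&=\beta^2+\sigma_w^2\langle x,y\rangle, & k_{l+1}&=\beta^2+\sigma_w^2T_{\varphi_l}k_l,\\
\Theta_1(x,y)&=\sigma_b^2+\sigma_w^2\langle x,y\rangle, & \Theta_{l+1}&=\sigma_b^2+\sigma_w^2T_{\varphi_l}k_l+\sigma_w^2\,\Theta_l\,T_{\varphi_l'}k_l .
\end{aligned}
$$
The NTK is *defined* if every $\varphi_l$ has an admissible weak derivative.

These are the infinite-width recursions of HS with layer-dependent activations. The biases are randomly initialized exactly when $\beta>0$.

**Sobolev spaces.** For $X\subseteq\mathbb R^D$ and $\nu>0$, let
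$$\mathcal M^\nu(X)=\{f|_X: f\in H^{D/2+\nu}(\mathbb R^D)\}$$
with the quotient norm. This is the RKHS of the Matérn kernel of order $\nu$ on $X$. It equals $H^{D/2+\nu}(X)$ on a bounded Lipschitz domain. By the trace theorem, it equals $H^{d/2+\nu}(X)$ on a compact smooth $d$-dimensional submanifold. We write $\cong$ for equality with equivalent norms.

A dot-product kernel $k$ on $\mathbb S^d$ has one eigenvalue $\mu_\ell(k)$ for each degree $\ell$ of spherical harmonics. We have $\mathcal H_k\cong\mathcal M^\nu(\mathbb S^d)$ if and only if $\mu_\ell(k)\asymp(1+\ell)^{-d-2\nu}$ for all $\ell\ge0$ (HS, Lemma 2).

## 3 THE STRUCTURE OF NEURAL KERNELS ON BOUNDED SETS

An *activation* is any non-constant admissible function. With $\Delta_hf=f(\cdot+h)-f$, its Gaussian moduli of smoothness are
$$\omega_m(\delta,r)=\sup_{0<h\le\delta}\|\Delta_h^m\varphi\|_r .$$

**Definition 2 (Order of an activation).** We say that $\varphi$ has *order* $s\in(0,\infty)$ if, for some integer $m>s$ and every $r>0$,
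$$\omega_m(\delta,r)\asymp\delta^s\qquad(0<\delta\le1),$$
with constants that may depend on $r$. It has *order* $\infty$ if it is smooth and all its derivatives are admissible.

**Proposition 3 (Examples).**

(a) Let $\varphi$ be smooth outside a set of points whose mutual distances are bounded below. Suppose each derivative is bounded there by a function $Ce^{C|z|}$. If $q\in\mathbb N_0$ is the least integer such that $\varphi^{(q)}$ jumps somewhere, then $\varphi$ has order $q+1/2$.

(b) For $a>-1/2$ and $b\in\mathbb R$, the function $(z-b)^a\mathbf 1_{z>b}$ has order $a+1/2$.

(c) For $s>0$, the Weierstrass function $\sum_{j\ge0}2^{-js}\cos(2^jz)$ has order $s$.

We prove this in Appendix C. By (a), smoothness $q<\infty$ in the sense of HS implies order $q+1/2$.

| Activation | Order |
|---|---|
| Heaviside, sign, floor | $1/2$ |
| ReLU, LeakyReLU, SELU | $3/2$ |
| ReLU6, hard tanh, hard sigmoid, hard swish | $3/2$ |
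| CELU, softsign | $5/2$ |
| tanh, GELU, SiLU, non-constant polynomials | $\infty$ |

**Theorem 4 (Main result).** *Let $X\subset\mathbb R^D$ be bounded, $D\ge1$, and let $\sigma_b\sigma_i>0$. Suppose that $\varphi_l$ has order $s_l\in(0,\infty]\setminus\{1\}$ for $1\le l<L$, and that at least one $s_l$ is finite. Put*
$$\nu=\begin{cases}\min_l s_l&\text{if all }s_l>1,\\[2pt] \prod_{l:\,s_l<1}s_l&\text{otherwise.}\end{cases}$$

**NNGP:** *On $X$, we have $\mathcal H_{k_L}\cong\mathcal M^{\nu}(X)$.*

**NTK:** *The NTK is defined if and only if all $s_l>1$. In this case, $\mathcal H_{\Theta_L}\cong\mathcal M^{\nu-1}(X)$.*

**Remark 5 (General takeaway).** On a bounded Lipschitz domain, networks built from ReLU, SELU, ReLU6 or hard tanh have the NTK space $H^{(D+1)/2}$ and the NNGP space $H^{(D+3)/2}$. This holds at every depth and persists when smoother layers are inserted.

Neither exclusion in the theorem can be dropped. For $\beta=0$, all functions in the ReLU NNGP space are positively homogeneous. An activation of order $1$ gives no Sobolev space on the sphere once $L\ge3$ (Remark E.2).

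**Theorem 6 (Converse).** *Let $D\ge2$, $L\ge2$ and $1<s<\infty$. Let $X\subset\mathbb R^D$ be bounded and contain the unit sphere. If all layers use the same activation $\varphi$, the following are equivalent:*

(a) *$\varphi$ has order $s$.*

(b) *$\mathcal H_{k_L}\cong\mathcal M^{s}(X)$ for all $\sigma_w,\sigma_b,\sigma_i>0$.*

(c) *The NTK is defined, and $\mathcal H_{\Theta_L}\cong\mathcal M^{s-1}(X)$ for all $\sigma_w,\sigma_b,\sigma_i>0$.*

*If $\varphi$ agrees outside a compact set with a smooth function whose derivatives are all admissible, then "for all" can be replaced by "for some".*

On the sphere, we can also treat missing and zero-initialized biases. The next theorem contains all finite-smoothness cases of the main theorem of HS and uses their case distinction.

**Theorem 7 (Special cases on the sphere).** *Let $X=\mathbb S^d$, $d\ge1$, and let all layers use $\varphi$. Consider either the NNGP kernel with $\sigma=\sigma_b\sigma_i$ or, if it is defined, the NTK with $\sigma=\sigma_b$. Fix a parity $e\in\{0,1\}$ and put*
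$$\tilde\varphi(z)=\begin{cases}\frac12\big(\varphi(z)+(-1)^e\varphi(-z)\big)&\text{if }\sigma=0\text{ and }(L=2\text{ or }\varphi\text{ is even or odd}),\\ \varphi(z)&\text{otherwise.}\end{cases}$$
*Suppose $\tilde\varphi$ has finite order $s\neq1$. Let $\nu=s$ if $s>1$, and $\nu=s^{L-1}$ if $s<1$. Then, for all $\ell\equiv e \pmod 2$, respectively,*
$$\mu_\ell(k_L)\asymp(1+\ell)^{-d-2\nu},\qquad \mu_\ell(\Theta_L)\asymp(1+\ell)^{-d-2(\nu-1)} .$$

## 4 PROOF SKETCH FOR THE MAIN THEOREM

Let $r(x)=k_1(x,x)^{1/2}$ and $c(x,y)=k_1(x,y)/(r(x)r(y))$. Repeated Hermite expansion gives
$$k_L(x,y)=\sum_{n\ge0}A_n\big(r(x),r(y)\big)\,c(x,y)^n .$$
On the sphere, the $A_n$ are numbers. In general they are kernels in the radius, and they may oscillate and vanish. We therefore group them into blocks $n\asymp N$. Each block has size $N^{-\nu}$ and varies no faster than on the length scale $h=N^{-1/2}$. Appendix B propagates this property through the layers, using a calculus in which a radial derivative counts as half a derivative in the correlation.

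The power $c^n$ resolves the same length scale $h$. We compare it from both sides with Sobolev kernels rescaled to length $h$, and multiplication by a block preserves these kernels up to the factor $N^{-\nu}$. Summing over all scales produces the Matérn kernel. Since $c^n$ has finite rank, the lower comparison must have an error term. We make this error uniformly small and absorb it after summation (Appendix D).

## 5 IMPLICATIONS

**Deep vs. shallow networks.** For an activation of finite order $s>1$ and random biases, all depths give equivalent RKHSs on every bounded set. The equivalence found by Bietti and Bach (2021) therefore depends neither on normalized inputs nor on homogeneity.

**Training dynamics and generalization.** Let the inputs have a density bounded above and below on a smooth bounded domain. The eigenvalues of the kernel integral operator are the squared approximation numbers of the embedding of the RKHS into $L_2$. By Theorem 4 and the known rates for Sobolev embeddings (Edmunds and Triebel, 1996), the $i$-th eigenvalue is of order $i^{-1-2\nu/D}$ for the NNGP kernel and $i^{-1-2(\nu-1)/D}$ for the NTK.

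## 6 RELATED WORK

**Neural kernels on the sphere.** The closest work is HS, which extends results on the ReLU and its powers by Bietti and Bach (2021), Chen and Xu (2021) and Vakili et al. (2021). From HS we take the plan of following boundary behavior through sums, products and compositions. They use asymptotic expansions, which we replace by inequalities. Di Lillo et al. (2025) assume a boundary expansion of the kernel, and they find the threshold at exponent $1$ and the multiplication of smaller exponents.

**Euclidean domains.** Velikanov and Yarotsky (2021) and Li et al. (2024) study eigenvalue decay for ReLU-type networks. Chen, Li and Lin (2024) and El Khoury et al. (2026) relate NTK spaces on domains to Sobolev spaces by reducing to a dot-product kernel on a sphere. He and Tian (2026) treat shallow networks with ReLU powers. The lift to a hemisphere that we use appears in Bach (2017), but for general activations it leaves the radial kernels $A_n$ to be controlled. We know of no earlier Sobolev identification for deep kernels with non-homogeneous activations on domains, and of no earlier converse.

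**Power series and approximation theory.** Dual activations are due to Daniely et al. (2016), and Han et al. (2022) work with unnormalized inputs. Liang and Tran-Bach (2020) view deep kernels as composed probability generating functions. Azevedo and Menegatto (2014), Scetbon and Harchaoui (2021) and Murray et al. (2023) derive eigenvalue estimates from power series coefficients. Our Lemmas A.2 and C.1 adapt classical Tauberian and Jackson–Bernstein arguments (Bingham et al., 1987; Ditzian and Totik, 1987). Rescaled Sobolev kernels are a standard tool in multiscale approximation (Wendland, 2010).

## 7 CONCLUSION

One number per activation determines the neural RKHSs on all bounded input sets, and for orders above $1$ it can be recovered from either RKHS.

**Possible extensions.** We do not sharpen the results of HS when all activations have order $\infty$. Our equivalence constants may depend on the depth, the dimension and the input set. Bias-free networks away from the sphere, and a converse for orders below $1$, are not treated here.

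# Appendices

## A OVERVIEW AND NOTATION

Appendix B develops the calculus for kernel series, and Appendix C applies it to dual activations. Appendix D identifies the RKHS of a kernel series. Appendix E proves the three theorems.

For kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite, and $k\lesssim k'$ means $k\preceq Ck'$. Estimates involving a radius $r$ are uniform on compact subsets of $(0,\infty)$. Congruences are modulo $2$. We use four standard facts.

- **(K1)** We have $k\preceq k'$ if and only if the unit ball of $\mathcal H_k$ lies in that of $\mathcal H_{k'}$. Hence $k\asymp k'$ if and only if $\mathcal H_k\cong\mathcal H_{k'}$. The order is preserved by restriction, sums and multiplication with a kernel. Moreover, $\|f+g\|_{k+k'}^2\le\|f\|_k^2+\|g\|_{k'}^2$ (Aronszajn, 1950).
- **(K2)** If $k(x,y)=\langle V(x),V(y)\rangle$, then $\mathcal H_k$ consists of the functions $\langle w,V(\cdot)\rangle$, with the quotient norm. A smooth kernel on an open set has a smooth feature map $V$ (Steinwart and Christmann, 2008, Sections 4.2–4.3).
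- **(K3)** A ball has an extension operator that is bounded on every $H^m$, $m\in\mathbb N_0$ (Stein, 1970, Chapter VI).
- **(K4)** For Hilbert-valued $V$ on a compact interval, $0\le i\le m$ and $0<h\le1$, the Landau–Kolmogorov inequality gives $\sup\|V^{(i)}\|\lesssim h^{-i}\sup\|V\|+h^{m-i}\sup\|V^{(m)}\|$.

On $\mathbb S^d$ with the uniform probability measure, let $\lambda_\ell(n)$ be the eigenvalues of $\langle x,y\rangle^n$. They vanish unless $\ell\le n$ and $\ell\equiv n$. In that case, the Funk–Hecke formula gives (see Azevedo and Menegatto, 2014)
$$\lambda_\ell(n)=\frac{\Gamma(\frac{d+1}2)\,n!}{2^n\,\Gamma(\frac{n-\ell}2+1)\,\Gamma(\frac{n+\ell+d+1}2)} .$$

**Lemma A.1 (Monomials).** *We have $\lambda_\ell(n)\lesssim(n+1)^{-d/2}\exp(-\ell^2/(4n+4))$. For every $R$ there are $c_R,n_R>0$ such that $\lambda_\ell(n)\ge c_Rn^{-d/2}$ whenever $n\ge n_R$, $\ell\le R\sqrt n$ and $\ell\equiv n$.*

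*Proof.* For $\ell\in\{0,1\}$ with $\ell\equiv n$, Stirling's formula gives $\lambda_\ell(n)\asymp(n+1)^{-d/2}$. For $\ell\equiv n$ with $\ell\le n-2$,
$$1-\frac{2\ell+d+1}{n}\le\frac{\lambda_{\ell+2}(n)}{\lambda_\ell(n)}=\frac{n-\ell}{n+\ell+d+1}\le \exp(-\ell/n).$$
The upper bounds multiply to at most $\exp(-\ell(\ell-2)/(4n))$, which proves the first claim. For the second, we multiply at most $R\sqrt n$ ratios, each at least $1-(2R\sqrt n+d+1)/n$. ∎

For $f(t)=\sum_np_nt^n$ with $p_n\ge0$ and $f(1)<\infty$, write $\tau[f](N)=\sum_{n\ge N}p_n$. For $\nu>0$,
$$\tau[f](N)\asymp N^{-\nu}\iff\sum_{N\le n<QN}p_n\asymp N^{-\nu}\ \text{ for some }Q\in\{2,4,8,\dots\}.\tag{A.1}$$
For "⇒", choose $Q$ with $\tau[f](QN)\le\frac12\tau[f](N)$ for all $N$. For "⇐", sum a geometric series. In particular, for $\nu>1$, we have $\tau[f]\asymp N^{-\nu}$ if and only if $\tau[f']\asymp N^{1-\nu}$.

**Lemma A.2 (Tails).** *Let $m>\nu>0$ with $m\in\mathbb N$.*

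(a) *We have $\tau[f]\lesssim N^{-\nu}$ if and only if $f^{(m)}(1-u)\lesssim u^{\nu-m}$ for small $u>0$. The same holds with $\asymp$ on both sides. If $\tau[f]\lesssim N^{-\nu}$, then for all $N\ge1$,*
$$u^mf^{(m)}(1-u)\lesssim\tau[f](N)+u^mN^{m-\nu}.\tag{A.2}$$
*These statements hold uniformly over families with bounded $f(1)$.*

(b) *The kernel $f(\langle x,y\rangle)$ on $\mathbb S^d$ satisfies $\mu_\ell\asymp(1+\ell)^{-d-2\nu}$ for all $\ell\equiv e$ if and only if $\sum_{n\ge N,\,n\equiv e}p_n\asymp N^{-\nu}$.*

*Proof.* Both parts concern a sum $S(x)=\sum_np_nW(n,x)$ for large $x$. In (a), put $x=1/u$ and
$$W(n,x)=x^{-m}n(n-1)\cdots(n-m+1)(1-1/x)^{n-m}.$$
In (b), discard all $n\not\equiv e$ and put $W(n,x)=x^{d/2}\lambda_\ell(n)$, where $\ell$ is the largest integer with $\ell\le\sqrt x$ and $\ell\equiv e$. In both cases $W\lesssim\min\{1,(n+1)/x\}^m$. Also, for each fixed $Q$ and large $x$, we have $W\gtrsim1$ on $x\le n\le Qx$. For (b), these bounds come from Lemma A.1.

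If $S\lesssim x^{-\nu}$, then $\sum_{x\le n\le2x}p_n\lesssim x^{-\nu}$, so $\tau[f]\lesssim N^{-\nu}$. Conversely, this tail bound gives $\sum_{n<N}(n+1)^mp_n\lesssim N^{m-\nu}$ by dyadic summation. Hence
$$S(x)\lesssim\tau[f](N)+x^{-m}N^{m-\nu}.$$
This is (A.2), and $N=\lceil x\rceil$ gives $S\lesssim x^{-\nu}$.

If $\tau[f]\asymp N^{-\nu}$, then (A.1) gives $S\gtrsim x^{-\nu}$. If $S\asymp x^{-\nu}$, take $x=\Lambda N$ in the last display. For a large constant $\Lambda$ the last term is absorbed, so $\tau[f]\gtrsim N^{-\nu}$.

Finally, in (b), infinitely many $p_n$ with $n\equiv e$ are positive. Thus $\mu_\ell>0$ also for small $\ell\equiv e$. ∎

## B BOUNDARY BEHAVIOR

**Definition B.1 (Kernel series).** A *kernel series* is a function
$$F(r,r',t)=\sum_{n\ge0}A_n(r,r')t^n,$$
where the $A_n$ are kernels on $(0,\infty)$ with $\sum_nA_n(r,r)<\infty$, and $F$ is smooth for $r,r'>0$ and complex $|t|<1$.

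By Cauchy–Schwarz, the series converges absolutely for $|t|\le1$. By Cauchy's formula, the $A_n$ are smooth and termwise differentiation is valid for $|t|<1$. Let $\Phi_n$ be a smooth feature map of $A_n$. For $\nu>0$, we write $F\in\mathcal U^\nu$ if, for every $i\in\mathbb N_0$,
$$\sum_{N\le n<2N}\|\Phi_n^{(i)}(r)\|^2\lesssim N^{i-\nu}\qquad(N\ge1).$$
We write $F\in\mathcal E^\nu$ if, in addition, $\sum_{n\ge N}A_n(r,r)\gtrsim N^{-\nu}$.

We give $\partial^\alpha=\partial_r^i\partial_{r'}^{i'}\partial_t^j$ the weight $[\alpha]=j+(i+i')/2$. Unless stated otherwise, derivatives are evaluated at $(r,r,1-u)$ with $0<u\le1$. Put
$$\Omega_a(u)=\begin{cases}1,&a>0,\\ 1+\log(1/u),&a=0,\\ u^a,&a<0.\end{cases}$$
Up to constants, $\Omega_a$ is non-increasing in $a$. Moreover,
$$\Omega_{\nu-a}\,\Omega_{\nu-b}\lesssim\Omega_{\nu-a-b}\qquad(a,b\ge0).\tag{B.1}$$
If $a<\nu$ or $b<\nu$, this is monotonicity. Otherwise, the left side is $u^{2\nu-a-b}$ up to logarithms.

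**Lemma B.2 (Rules for $\mathcal U^\nu$ and $\mathcal E^\nu$).** *Let $F$ be a kernel series.*

(a) *If $F\in\mathcal U^\nu$, then $|\partial^\alpha F|\lesssim\Omega_{\nu-[\alpha]}(u)$ for all $\alpha$.*

(b) *If $|\partial^\alpha F|\lesssim u^{\nu-[\alpha]}$ for small $u$ whenever $[\alpha]>\nu$, then $F\in\mathcal U^\nu$.*

(c) *Let $F\in\mathcal U^\nu$ and let $m>\nu$ be an integer. Then $F\in\mathcal E^\nu$ if and only if $\partial_t^mF\gtrsim u^{\nu-m}$ for small $u$.*

(d) *$\mathcal U^\nu$ is closed under sums and products.*

*Proof.* (a) Cauchy–Schwarz on each dyadic block gives
$$|\partial^\alpha F|\lesssim1+\sum_{N=1,2,4,\dots}N^{[\alpha]-\nu}\exp(-uN)\lesssim\Omega_{\nu-[\alpha]}(u).$$

(b) By continuity, it suffices to treat large $N$. Let $V=(\Phi_n)_{N\le n<2N}$, let $m>\nu$ be an integer, and put $u=1/(2N)$. On $r=r'$, the series $\partial_t^mF$ and $\partial_r^m\partial_{r'}^mF$ have nonnegative coefficients. Both derivatives have weight $m$. Keeping only the block $N\le n<2N$ gives
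$$N^m\|V\|^2\lesssim N^{m-\nu},\qquad\|V^{(m)}\|^2\lesssim N^{m-\nu}.$$
Now (K4) with $h=N^{-1/2}$ gives the required bound for all $i\le m$, and $m$ can be arbitrarily large.

(c) This is Lemma A.2(a).

(d) Sums and products of kernel series are kernel series. Combine (a), the Leibniz rule, (B.1) and (b). ∎

Call $F$ *regular* if $F(r,r,\cdot)$ is non-constant for every $r$ and $\rho(r)=F(r,r,1)^{1/2}$ is smooth. For regular $F$ and a kernel series $\Psi$, define
$$G=\frac{F}{\rho(r)\rho(r')},\qquad(\Psi\circ F)(r,r',t)=\Psi\big(\rho(r),\rho(r'),G(r,r',t)\big).$$
By Cauchy–Schwarz, the absolute values of the coefficients of $G$ sum to at most $1$, and $|G|<1$ for $|t|<1$. Thus $\Psi\circ F$ is smooth for $|t|<1$ and can be expanded in $t$ for $|t|\le1$. Its coefficients are convergent sums of products of kernels, so it is a kernel series.

**Proposition B.3 (Composition).** *Let $F$ be regular. Suppose either that $\nu>1$ and $F\in\mathcal U^\nu$, or that $\nu<1$ and $F\in\mathcal E^\nu$. Let $\Psi\in\mathcal U^s$, where $s\ne1$ if $\nu<1$. Put*
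$$\theta=\min\{\nu,1\},\qquad\nu'=\min\{\nu,\theta s\}.$$
*Then $\Psi\circ F\in\mathcal U^{\nu'}$. Moreover, $\Psi\circ F\in\mathcal E^{\nu'}$ in each of the following cases:*

(i) *$\nu'=\theta s$ and $\Psi\in\mathcal E^s$.*

(ii) *$\nu'=\nu$, $F\in\mathcal E^\nu$, and $\Psi(r,r,\cdot)$ is non-constant for every $r$.*

*Proof.* Throughout, $u$ is small.

**Step 1: Bounds for $G$.** Lemma B.2(a) and the Leibniz rule give $|\partial^\alpha G|\lesssim\Omega_{\nu-[\alpha]}(u)$. We also have $\partial_tG\asymp u^{\theta-1}$. For $\nu<1$, the lower bound is Lemma B.2(c) with $m=1$. For $\nu>1$, it follows from $\partial_tG\ge\partial_tG(r,r,\frac12)>0$. Integration gives
$$v:=1-G(r,r,1-u)\asymp u^\theta.$$
We claim that
$$|\partial^\alpha G|\lesssim u^{\theta-[\alpha]}\qquad(\alpha\ne0),\tag{B.2}$$
with an additional factor $u^\varepsilon$, for some $\varepsilon>0$, if $\nu>1$ and $[\alpha]>1$. For $[\alpha]\ge1$, this follows from the bound by $\Omega_{\nu-[\alpha]}$.

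For $[\alpha]=\frac12$, regard $v$ as a function of $r$. Then $|v|\lesssim u^\theta$ and $|v''|\lesssim u^{\theta-1}$. By symmetry, $v'=-2\partial_rG=-2\partial_{r'}G$. So (K4) with $h=u^{1/2}$ proves (B.2).

**Step 2: Upper bound.** Let $[\alpha]>\nu'$. By the chain rule, $|\partial^\alpha(\Psi\circ F)|$ is bounded by a constant times a finite sum of terms
$$|(\partial^\gamma\Psi)(\rho,\rho,1-v)|\cdot\Pi,\qquad\Pi=\prod_{p=1}^j|\partial^{\alpha_p}G| .$$
Here $\gamma=(i,i',j)$, all $\alpha_p\ne0$, and $(i+i')/2+\sum_p[\alpha_p]\le[\alpha]$. From (B.1) and (B.2), respectively,
$$\Pi\lesssim\Omega_{\nu-[\alpha]}(u)\lesssim u^{\nu'-[\alpha]},\qquad\Pi\lesssim u^{\theta j-\sum_p[\alpha_p]}\le u^{\theta[\gamma]-[\alpha]}.\tag{B.3}$$
The factor in front of $\Pi$ is $O(\Omega_{s-[\gamma]}(u^\theta))$. We show that each term is $O(u^{\nu'-[\alpha]})$.

If $[\gamma]<s$, use the first bound in (B.3). If $[\gamma]>s$, the second bound gives $O(u^{\theta s-[\alpha]})$, which suffices. If $[\gamma]=s$, we must absorb a logarithm:

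- If $\theta s>\nu'$, the second bound has a positive power of $u$ to spare.
- If $j=0$, or if $\nu>1$ and all $[\alpha_p]\le1$, then $\Pi$ is bounded. This suffices because $[\alpha]>\nu'$.
- If $\nu>1$ and some $[\alpha_p]>1$, the second bound gains the factor $u^\varepsilon$.

These cases are exhaustive: if $\nu<1$ and $j\ge1$, then $s=[\gamma]\ge1$, hence $s>1$ and $\theta s>\nu'$. Lemma B.2(b) now gives $\Psi\circ F\in\mathcal U^{\nu'}$.

**Step 3: Lower bound.** Take an integer $m>\max\{s,\nu\}$. On $r=r'$, all terms in Faà di Bruno's formula for $\partial_t^m(\Psi\circ F)$ are nonnegative. In case (i), keep the term
$$(\partial_t^m\Psi)(\partial_tG)^m\gtrsim u^{\theta(s-m)}u^{(\theta-1)m}=u^{\nu'-m}.$$
In case (ii), keep the term
$$(\partial_t\Psi)\,\partial_t^mG\ge\partial_t\Psi(\rho,\rho,\tfrac12)\,\partial_t^mG\gtrsim u^{\nu'-m}.$$
Lemma B.2(c) completes the proof. ∎

## C DUAL ACTIVATIONS

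Let $h_n$ be the orthonormal Hermite polynomials and $Z\sim\mathcal N(0,1)$. For admissible $\varphi$, put
$$a_n(r)=\mathbb E[\varphi(rZ)h_n(Z)],\qquad\tau_r(N)=\sum_{n\ge N}a_n(r)^2,\qquad\Psi_\varphi(r,r',t)=\sum_na_n(r)a_n(r')t^n .$$
By Mehler's formula, $\Psi_\varphi(r,r',t)=\mathbb E[\varphi(U)\varphi(V)]$ for a centered Gaussian pair with standard deviations $r,r'$ and correlation $t$. Comparing Gaussian densities gives
$$\tau_r(N)=\min_{\deg P<N}\|\varphi-P\|_r^2\le\frac Rr\,\tau_R(N)\qquad(r\le R).\tag{C.1}$$
In particular, power bounds on $\tau_r$ that hold for each $r$ hold locally uniformly.

If $\varphi$ has an admissible weak derivative, its coefficients are (HS, Appendix C)
$$a_{n-1}[\varphi'](r)=\sqrt n\,a_n(r)/r.\tag{C.2}$$
Conversely, suppose $\sum_nna_n(r)^2=\sum_{N\ge1}\tau_r(N)$ is finite for all $r$. Then the Hermite partial sums and their derivatives converge in $\|\cdot\|_r$, so $\varphi$ has an admissible weak derivative.

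**Lemma C.1 (Order and Hermite tails).** *An activation has order $s<\infty$ if and only if $\tau_r(N)\asymp N^{-s}$ for every $r>0$.*

*Proof.* Fix an integer $m>s$. For $N\ge m$, let $\delta=N^{-1/2}/m$ and consider the Steklov mean
$$g=\varphi-(-1)^m\int_{[0,1]^m}\Delta^m_{\delta(v_1+\dots+v_m)}\varphi\,dv .$$
Its weak $m$-th derivative is
$$g^{(m)}=-\sum_{j=1}^m(-1)^j\binom mj(j\delta)^{-m}\Delta_{j\delta}^m\varphi .$$
By (C.1) and (C.2),
$$\tau_r(N)^{1/2}\lesssim\|\varphi-g\|_r+N^{-m/2}\|g^{(m)}\|_r\lesssim\omega_m(N^{-1/2},r).\tag{C.3}$$

Next suppose $\tau_{2r}(N)\lesssim N^{-s}$. Let $P$ be the best approximation of $\varphi$ of degree less than $N$ in $\|\cdot\|_{2r}$. Then
$$\|P^{(m)}\|_{2r}^2\lesssim\sum_{n<N}n^ma_n(2r)^2\lesssim N^{m-s}.$$
For $|b|\le m$, we have $\|f(\cdot+b)\|_r\lesssim\|f\|_{2r}$. Apply this to $\varphi-P$ and to $P^{(m)}$, writing $\Delta_h^mP$ as an $m$-fold integral of $P^{(m)}$. For $\delta\le1$, we obtain
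$$\omega_m(\delta,r)\lesssim\tau_{2r}(N)^{1/2}+\delta^mN^{(m-s)/2}.\tag{C.4}$$

If $\varphi$ has order $s$, then (C.3) gives the upper tail bound for all $r$. Taking $\delta=\eta N^{-1/2}$ in (C.4), with a small constant $\eta$, gives the lower bound. Conversely, if $\tau_r\asymp N^{-s}$ for all $r$, then (C.3) and (C.4) with $N=m\lceil\delta^{-2}\rceil$ give $\omega_m(\delta,r)\asymp\delta^s$. ∎

If $\varphi$ has order $\infty$, then (C.2) gives $\tau_r(N)\lesssim N^{-s}$ for every $s$. Consequently, an activation of order $s\in(0,\infty]$ has an admissible derivative exactly when $s>1$. In that case, the Hermite tails of $\varphi'$ are $O(N^{-\mu})$ for every finite $\mu\le s-1$.

**Lemma C.2 (Radial regularity).** *For admissible $\varphi$, the function $\Psi_\varphi$ is a kernel series. If $\tau_r(N)\lesssim N^{-s}$ for all $r$, then $\Psi_\varphi\in\mathcal U^s$. If $\varphi$ has order $s<\infty$, then $\Psi_\varphi\in\mathcal E^s$.*

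*Proof.* Let $r$ range over a compact subset of $(0,R)$, and let $P$ attain $\tau_R(N)$ in (C.1). Let $Y=\sum_{N\le n<2N}b_nh_n$ with $\sum b_n^2=1$, and let $\phi$ be the standard normal density. By orthogonality,
$$\sum_nb_na_n(r)=\int(\varphi-P)(z)\,Y(z/r)\,\frac{\phi(z/r)}r\,dz .$$
We may differentiate under the integral because $r<R$. Taking $i$ derivatives in $r$ replaces $Y(z/r)$ by
$$r^{-i}\sum_{j\le i}\pi_{ij}(z/r)\,Y^{(j)}(z/r),$$
where the polynomials $\pi_{ij}$ do not depend on $Y$.

By (C.2), $\|Y^{(j)}\|_1\le(2N)^{j/2}$. Comparing Gaussian densities gives $\|(\varphi-P)\pi_{ij}(\cdot/r)\|_r\lesssim\|\varphi-P\|_R$. Apply Cauchy–Schwarz and take the supremum over $(b_n)$ to get
$$\sum_{N\le n<2N}|a_n^{(i)}(r)|^2\lesssim N^i\,\tau_R(N).$$
Thus each derivative of $a_n$ grows at most polynomially in $n$, and $\Psi_\varphi$ is smooth for $|t|<1$. The other claims follow from this estimate, Lemma C.1 and (C.1). ∎

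*Proof of Proposition 3.* (a) Take $m=q+1$. We have $|\Delta_h^m\varphi(z)|\lesssim h^qe^{C|z|}$ almost everywhere. This improves to $h^me^{C|z|}$ if $[z,z+mh]$ contains no exceptional point. Hence $\|\Delta_h^m\varphi\|_r^2\lesssim h^{2q+1}$.

Suppose $\varphi^{(q)}$ jumps by $J\ne0$ at $b$. For $z\in(-m,1-m)$, one-sided Taylor expansions give
$$h^{-q}\Delta_h^m\varphi(b+hz)\to J(z+m)^q/q!\qquad(h\to0).$$
Fatou's lemma gives the matching lower bound.

(b) Take an integer $m>a+1/2$. By scaling, $\Delta_h^m\varphi(b+hz)=h^a\psi(z)$ for a fixed $\psi\in L_2(\mathbb R)\setminus\{0\}$. By dominated convergence, $h^{-2a-1}\|\Delta_h^m\varphi\|_r^2$ has a positive finite limit.

(c) On $2\pi$-periodic functions, $\|\cdot\|_r$ is equivalent to the norm of $L_2(0,2\pi)$. For $m>s$, Parseval's identity gives $\|\Delta_h^m\varphi\|_r^2\asymp\sum_j4^{-js}\sin^{2m}(2^{j-1}h)\asymp h^{2s}$. ∎

## D FROM KERNEL SERIES TO SOBOLEV SPACES

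Let $\beta>0$, and restrict all kernels to an open ball $B\subset\mathbb R^D$. Put
$$r(x)=(\beta^2+\sigma_w^2|x|^2)^{1/2},\qquad\iota(x)=\frac{(\beta,\sigma_wx)}{r(x)},\qquad c(x,y)=\langle\iota(x),\iota(y)\rangle .$$
The map $\iota$ is a diffeomorphism from $\mathbb R^D$ onto an open hemisphere of $\mathbb S^D$.

For an integer $m>D/2$ and $0<h\le1$, let $P_h^m$ be the reproducing kernel of $H^m(B)$ with the norm
$$\|f\|_{m,h}^2=h^{-D}\sum_{|\gamma|\le m}h^{2|\gamma|}\|\partial^\gamma f\|_{L_2(B)}^2 .$$
Let $M_h^\nu$ be the restriction to $B$ of the stationary kernel with spectral density $h^D(1+h^2|\xi|^2)^{-D/2-\nu}$. For each fixed $h$, its RKHS is equivalent to $\mathcal M^\nu(B)$. In the next three lemmas, all constants are independent of $h$.

**Lemma D.1 (Summing over scales).** *For $Q>1$ and $m>D/2+\nu$,*
$$\sum_{j\ge0}Q^{-j\nu}P^m_{hQ^{-j/2}}\asymp M_h^\nu .$$

*Proof.* Plancherel's theorem and (K3) give $P_h^m\asymp M_h^{m-D/2}$. It remains to compare spectral densities. With $y=h^2|\xi|^2$, splitting the sum at $Q^j\approx1+y$ gives
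$$\sum_jQ^{-j(\nu+D/2)}(1+Q^{-j}y)^{-m}\asymp(1+y)^{-\nu-D/2}.\qquad∎$$

**Lemma D.2 (Multipliers).** *Let $S(x,y)=\langle V(x),V(y)\rangle$, where $V:B\to\mathcal K$ is a smooth Hilbert-valued map with $\|\partial^\gamma V\|\lesssim h^{-|\gamma|}$ for $|\gamma|\le m$. Then $SP_h^m\lesssim P_h^m$. If also $\|V\|\gtrsim1$, then $SP_h^m\asymp P_h^m$.*

*Proof.* Apply (K2) to the tensor product of the feature maps. The RKHS of $SP_h^m$ consists of the functions $x\mapsto\langle W(x),V(x)\rangle$ with $W\in H^m(B;\mathcal K)$, and it carries the quotient norm of $\|W\|_{m,h}$. The Leibniz rule gives $\|\langle W,V\rangle\|_{m,h}\lesssim\|W\|_{m,h}$, which proves the first claim.

If $\|V\|\gtrsim1$, then $V/\|V\|^2$ satisfies the same derivative bounds as $V$. Any $f\in H^m(B)$ is represented by $W=fV/\|V\|^2$, and $\|W\|_{m,h}\lesssim\|f\|_{m,h}$. ∎

**Lemma D.3 (Powers of the correlation).** *Fix $Q>1$ and let $h^{-2}\le n<Qh^{-2}$.*

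(a) *$c^n\lesssim P_h^m$.*

(b) *For every $\varepsilon>0$ there are $C_\varepsilon,h_\varepsilon>0$ such that $P_h^{m+1}\preceq C_\varepsilon c^n+\varepsilon P_h^m$ whenever $h\le h_\varepsilon$.*

*Proof.* For a function $g$ on $\mathbb S^D$ with harmonic components $g_\ell$, put
$$\|g\|_{m,h}^2=h^{-D}\sum_\ell(1+h\ell)^{2m}\|g_\ell\|_{L_2}^2.$$
On both $B$ and $\mathbb S^D$, we have $\|\cdot\|_{m,h}^2\asymp h^{-D}\sum_{i\le m}h^{2i}\|\cdot\|_{H^i}^2$. Hence $\|g\circ\iota\|_{m,h}\lesssim\|g\|_{m,h}$. By (K2),
$$\|f\|_{c^n}^2=\inf\Big\{\sum_\ell\|g_\ell\|_{L_2}^2/\lambda_\ell(n):\ g\circ\iota=f\text{ on }B\Big\},$$
where components with $\lambda_\ell(n)=0$ must vanish.

(a) Lemma A.1 gives $\lambda_\ell(n)\lesssim h^D(1+h\ell)^{-2m}$. Thus $\|f\|_{m,h}\lesssim\|f\|_{c^n}$.

(b) Let $\|f\|_{m+1,h}\le1$. Extend $f$ by (K3), multiply by a fixed smooth cutoff equal to $1$ on $B$, and transport the result by $\iota$. This function has compact support in the open hemisphere. Reflecting it with the parity of $n$ gives $g$ with $g\circ\iota=f$ on $B$ and $\|g\|_{m+1,h}\lesssim1$.

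Split $g=g_{\rm lo}+g_{\rm hi}$ into the degrees $\ell\le R/h$ and $\ell>R/h$. Then $\|g_{\rm hi}\circ\iota\|_{m,h}^2\lesssim R^{-2}$. Fix $R$ so that this quantity is at most $\varepsilon/2$.

Since $R/h\le R\sqrt n$, Lemma A.1 gives $\lambda_\ell(n)\ge c_RQ^{-D/2}h^D$ for all degrees in $g_{\rm lo}$, once $h$ is small. Hence $\|g_{\rm lo}\circ\iota\|_{c^n}^2\le C_\varepsilon/2$ for a suitable $C_\varepsilon$. By (K1), $f$ lies in the unit ball of the RKHS of $C_\varepsilon c^n+\varepsilon P_h^m$, which proves (b). ∎

**Proposition D.4.** *If $F\in\mathcal E^\nu$, then $k(x,y)=F(r(x),r(y),c(x,y))$ satisfies $\mathcal H_k\cong\mathcal M^\nu(B)$.*

*Proof.* **Step 1: Blocks.** The radii $r(x)$, $x\in B$, lie in a compact subset of $(0,\infty)$. As in (A.1), choose $Q$ with $\sum_{N\le n<QN}A_n(r,r)\asymp N^{-\nu}$ on this set. Fix an integer $m>D/2+\nu$. For $N\ge1$, let $h=N^{-1/2}$ and
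$$S_N=\sum_{N\le n<QN}A_n(r(x),r(y)),\qquad k^{[N]}=\sum_{N\le n<QN}A_n(r(x),r(y))\,c^n .$$
By Definition B.1 and the chain rule, the map $V(x)=N^{\nu/2}(\Phi_n(r(x)))_{N\le n<QN}$ satisfies both hypotheses of Lemma D.2. Thus, uniformly in $N$,
$$S_NP_h^i\asymp N^{-\nu}P_h^i\qquad(i=m,\ m+1).\tag{D.1}$$

**Step 2: Upper bound.** Lemma D.3(a) and (D.1) give $k^{[N]}\lesssim N^{-\nu}P_h^m$. The term $n=0$ is $\lesssim P_1^m$, by Lemma D.2 and $1\lesssim P_1^m$. Summing over $N=Q^j$ and applying Lemma D.1 gives $k\lesssim M_1^\nu$.

**Step 3: Lower bound.** Multiply the inequality of Lemma D.3(b) by $A_n(r(x),r(y))$ and sum over the block. By (D.1), for $h\le h_\varepsilon$,
$$N^{-\nu}P_h^{m+1}\preceq K\big(C_\varepsilon k^{[N]}+\varepsilon N^{-\nu}P_h^m\big),$$
where $K$ depends on neither $\varepsilon$ nor $N$.

Choose $N_0$ with $h_0=N_0^{-1/2}\le h_\varepsilon$ and sum over $N=N_0Q^j$. The blocks are disjoint, so Lemma D.1, applied on both sides, gives
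$$N_0^{-\nu}M_{h_0}^\nu\preceq K'\big(C_\varepsilon k+\varepsilon N_0^{-\nu}M_{h_0}^\nu\big).$$
The constant $K'$ depends on neither $\varepsilon$ nor $N_0$. We may therefore take $\varepsilon=1/(2K')$ and subtract the last term. This yields $M_{h_0}^\nu\lesssim k$ for one fixed $h_0$. Since $M_{h_0}^\nu\asymp M_1^\nu$, the claim follows. ∎

## E NEURAL KERNELS

With $\dot k_j=\sigma_w^2T_{\varphi_j'}k_j$, the NTK recursion unrolls to
$$\Theta_L=\sum_{l=1}^L(k_l-\beta^2+\sigma_b^2)\prod_{j=l}^{L-1}\dot k_j .\tag{E.1}$$

### E.1 Proof of Theorem 4

It suffices to treat an open ball $B\supset X$ and then restrict.

**Step 1: NNGP.** Define $F_1=rr't$ and $F_{l+1}=\beta^2+\sigma_w^2\,\Psi_{\varphi_l}\circ F_l$. Inductively, each $F_l$ is regular. Indeed, $F_{l+1}(r,r,\cdot)$ is strictly increasing on $[0,1]$ because $\varphi_l$ is non-constant. Also,
$$\rho_{l+1}(r)^2=\beta^2+\sigma_w^2\|\varphi_l\|_{\rho_l(r)}^2$$
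is positive, and it is smooth by differentiation of the Gaussian density. Mehler's formula gives
$$k_l(x,y)=F_l(r(x),r(y),c(x,y)).$$

Put $\mathcal E^\infty=\bigcap_\nu\mathcal U^\nu$, and define
$$\nu_1=\infty,\qquad\nu_{l+1}=\min\{\nu_l,\ \min\{\nu_l,1\}\,s_l\}.$$
No $\nu_l$ equals $1$, and $\nu_L=\nu$. We claim that $F_l\in\mathcal E^{\nu_l}$, which is clear for $l=1$.

For the induction step, apply Proposition B.3 and Lemma C.2, replacing any infinite exponent by an arbitrarily large finite one. This gives the upper bounds. If $\nu_{l+1}<\infty$, then either $\nu_{l+1}=\nu_l$ and case (ii) applies, or $s_l<\infty$ and case (i) applies. This proves the claim, and Proposition D.4 gives the NNGP statement.

**Step 2: NTK.** Appendix C shows that the NTK is defined exactly when all $s_l>1$. Assume this. Since $k_l-\beta^2$ is a kernel and $\beta,\sigma_b>0$, we have $k_l-\beta^2+\sigma_b^2\asymp k_l$. By (E.1), $\Theta_L$ is therefore equivalent to the kernel associated with
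$$H=\sum_{l=1}^LF_l\prod_{j=l}^{L-1}\dot F_j,\qquad\dot F_j=\sigma_w^2\,\Psi_{\varphi_j'}\circ F_j .$$
We have $F_j\in\mathcal U^\nu$ with $\nu>1$, and $\Psi_{\varphi_j'}\in\mathcal U^{\nu-1}$ by Lemma C.2. Proposition B.3 gives $\dot F_j\in\mathcal U^{\nu-1}$. Hence $H\in\mathcal U^{\nu-1}$ by Lemma B.2(d).

On $r=r'$, (C.2) gives $\partial_tF_{j+1}=\dot F_j\,\partial_tF_j$. The summand $l=1$ of $H$ thus equals $t\,\partial_tF_L$ there, and its tails are $\gtrsim N\cdot N^{-\nu}$. The other summands have nonnegative coefficients on $r=r'$. So $H\in\mathcal E^{\nu-1}$, and Proposition D.4 applies. ∎

### E.2 Restriction to the sphere

From now on, all layers use $\varphi$. On the unit sphere, write $k_l$, $\dot k_l$ and $\Theta_L$ as power series $\kappa_l$, $\dot\kappa_l$ and $\vartheta$ in $t=\langle x,y\rangle$. All have nonnegative coefficients. With $r_l^2=\kappa_l(1)$, we have $\kappa_L/r_L^2=g_{L-1}\circ\dots\circ g_0$, where
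$$g_0(t)=\frac{\beta^2+\sigma_w^2t}{r_1^2},\qquad g_l(t)=\frac{\beta^2+\sigma_w^2\sum_na_n(r_l)^2t^n}{r_{l+1}^2}.\tag{E.2}$$
The $g_l$ are non-constant probability generating functions.

**Lemma E.1.** *Suppose the NTK is defined, and let $\sigma_b,\sigma_i\ge0$. Coefficientwise,*
$$\vartheta(t)\ge(\sigma_b^2/\sigma_w^2+t)\,\kappa_L'(t).\tag{E.3}$$
*For $s>1$, we have $\tau[\vartheta]\asymp N^{1-s}$ if and only if $\tau[\kappa_L]\asymp N^{-s}$.*

*Proof.* By (C.2), $\kappa_L'=\kappa_l'\prod_{j=l}^{L-1}\dot\kappa_j$. So the right side of (E.3) is the first summand of (E.1).

For series with nonnegative coefficients,
$$\tau[fg](N)\ge f(1)\,\tau[g](N),\qquad\tau[fg](2N)\le f(1)\,\tau[g](N)+g(1)\,\tau[f](N).$$
By the first inequality, the tails of $\kappa_l'$ and of $\prod_{j\ge l}\dot\kappa_j$ are $\lesssim\tau[\kappa_L']$. Also, $\tau[\kappa_l](N+1)\le\tau[\kappa_l'](N)$. The second inequality, (E.1) and (E.3) now give
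$$\tau[\vartheta](2N+2)\lesssim\tau[\kappa_L'](N)\lesssim\tau[\vartheta](N).$$
The claim follows from the observation after (A.1). ∎

### E.3 Proof of Theorem 6

Theorem 4 shows that (a) implies (b) and (c). Conversely, assume (b) or (c), restrict to the unit sphere, and fix an integer $m>s$. Lemmas A.2 and E.1 give, for all positive hyperparameters and small $u$,
$$\kappa_L^{(m)}(1-u)\asymp u^{s-m}.\tag{E.4}$$

**Step 1: Upper tail bound.** All terms in Faà di Bruno's formula for the composition (E.2) are nonnegative. The first derivatives of the $g_l$ are bounded below near $1$. With $b=g_0'>0$, it follows that
$$g_1^{(m)}(1-bu)\lesssim\kappa_L^{(m)}(1-u).$$
Lemma A.2 gives $\tau_{r_1}(N)\lesssim N^{-s}$. The radius $r_1=(\beta^2+\sigma_w^2)^{1/2}$ is arbitrary, so this holds at every radius.

**Step 2: A property preserved by composition.** Fix a sequence $u_i\to0$. Call a non-constant probability generating function $f$ *thin* if $f^{(m)}(1-u)\lesssim u^{s-m}$ and
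$$f^{(m)}(1-\lambda u_i)=o(u_i^{s-m})\quad\text{for every }\lambda>0 .$$
We show that $g\circ f$ is thin whenever $f$ and $g$ are.

By convexity, $f(1-u)\le1-bu$ with $b=1-f(0)>0$. Lemmas A.2 and B.2(a), applied to series that do not depend on $r,r'$, bound the $j$-th derivatives of $f$ and $g$ at $1-u$ by a multiple of $\Omega_{s-j}(u)$.

Consider a Faà di Bruno term $g^{(j)}(f)\prod_{p=1}^jf^{(m_p)}$ with $m_p\ge1$, $\sum_pm_p=m$ and $1<j<m$. Up to logarithms it is $O(u^{-\eta})$, where
$$\eta=(j-s)_++\sum_p(m_p-s)_+ .$$
If $j\ge s$, then $\sum_p(m_p-s)_+<\sum_p(m_p-1)=m-j$, since $s>1$ and some $m_p\ge2$. If $j<s$, then $\eta=0$ or $\eta\le m-s-(j-1)$. In both cases $\eta<m-s$. Adding the terms $j=m$ and $j=1$ gives
$$(g\circ f)^{(m)}(1-u)\lesssim g^{(m)}(1-bu)+f^{(m)}(1-u)+o(u^{s-m}).$$
So $g\circ f$ is thin.

**Step 3: Lower tail bound.** Fix $R>0$. Choose $\beta=R/2$ and $\sigma_w$ with $\sigma_w^2\max\{1,2\|\varphi\|_R^2\}\le\frac34R^2$. For $R/2\le r\le R$, we have $\|\varphi\|_r^2\le2\|\varphi\|_R^2$. By induction, $R/2\le r_l\le R$ for all $l$. Hence (C.1) gives $\tau[g_l]\lesssim\tau_R$ for $l\ge1$.

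Suppose that $\varepsilon_i=N_i^s\tau_R(N_i)\to0$ along some sequence $N_i\to\infty$. Choose $\Lambda_i\to\infty$ with $\varepsilon_i\Lambda_i^s\to0$, and put $u_i=1/(\Lambda_iN_i)$. For fixed $\lambda>0$, (A.2) with $N=N_i$ gives
$$u_i^{m-s}g_l^{(m)}(1-\lambda u_i)\lesssim\varepsilon_i\Lambda_i^s+\Lambda_i^{s-m}\to0 .$$
Thus $g_1,\dots,g_{L-1}$ are thin, and so is the affine function $g_0$. By Step 2, $\kappa_L/r_L^2$ is thin, which contradicts (E.4). Therefore $\tau_R(N)\gtrsim N^{-s}$, and Lemma C.1 gives (a).

**Step 4: A single choice of hyperparameters.** Under the additional assumption, $\varphi$ is the sum of a compactly supported function and a function whose $m$-th moduli are $O(\delta^m)$. Gaussian densities are comparable on compact sets. So, for all $r,r'>0$,
$$\omega_m(\delta,r)\lesssim\omega_m(\delta,r')+\delta^m.\tag{E.5}$$
Step 1 and (C.4) give $\omega_m(\delta,r_1/2)\lesssim\delta^s$. By (E.5) and (C.3), the upper bounds on $\omega_m$ and $\tau_r$ hold at every radius.

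The contradiction in Step 3 now applies to the given hyperparameters with $R=\max_lr_l$, and it gives $\tau_R\gtrsim N^{-s}$. By (C.3) and (E.5), $\omega_m(\delta,r)\gtrsim\delta^s$ for every $r$. ∎

### E.4 Proof of Theorem 7

For $\beta>0$, the result follows from Theorem 4. Let $\beta=0$. The induction showing $F_l\in\mathcal E^{\nu_l}$ in Section E.1 did not use $\beta>0$, and now $\kappa_l(t)=F_l(\sigma_w,\sigma_w,t)$. So, if $\varphi$ has order $s$,
$$\tau[\kappa_L]\asymp N^{-\nu},\qquad\tau[\vartheta]\asymp N^{1-\nu},\tag{E.6}$$
the latter by Lemma E.1 when the NTK is defined. By Lemma A.2(b), it remains to prove these bounds for the coefficients of parity $e$ alone.

**Case 1: $\sigma=0$, and $L=2$ or $\varphi$ is even or odd.** For $L=2$, the coefficients are $\sigma_w^2a_n(\sigma_w)^2$ for the NNGP kernel and $\sigma_w^2(n+1)a_n(\sigma_w)^2$ for the NTK. Those with $n\equiv e$ depend only on $\tilde\varphi$, so we may assume $\varphi=\tilde\varphi$. If $\varphi$ is even or odd, this equality already holds because $\tilde\varphi\ne0$.

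By (E.2), $\kappa_l$ has parity $e$ for all $l\ge2$, and $\kappa_1$ is odd. For $\sigma_b=0$, each summand $\kappa_l\kappa_L'/\kappa_l'$ of $\vartheta$ therefore has parity $e$ too. Hence (E.6) is the required bound.

In the remaining cases $\tilde\varphi=\varphi$, so only the lower bounds are missing. Call a series with nonnegative coefficients *mixed* if it has nonzero coefficients of both parities. Equivalently, $|f(-1)|<f(1)$. If $f$ is mixed and $\tau[g]\gtrsim N^{-a}$, then the even and odd parts of $fg$ both have tails $\gtrsim N^{-a}$.

**Case 2: $\sigma=0$, $L\ge3$, and $\varphi$ is neither even nor odd.** Here $\kappa_2$ is mixed. Each $g_l$ maps $(-1,1)$ into itself, so $\kappa_{L-1}$ is mixed as well.

The shifted series $\tilde\Psi=\sum_{n\ge1}a_n(r)a_n(r')t^{n-1}$ lies in $\mathcal E^s$. Proposition B.3 gives $\tilde\Psi\circ F_{L-1}\in\mathcal E^\nu$. Moreover,
$$\kappa_L(t)=\sigma_w^2a_0(r_{L-1})^2+\sigma_w^2\,\frac{\kappa_{L-1}(t)}{r_{L-1}^2}\,(\tilde\Psi\circ F_{L-1})(\sigma_w,\sigma_w,t).$$
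So both parity tails of $\kappa_L$ are $\gtrsim N^{-\nu}$. By (E.3), both parity tails of $\vartheta$ are $\gtrsim N^{1-\nu}$.

**Case 3: the NTK with $\sigma_b>0$ and $\sigma_i=0$.** The first factor on the right of (E.3) is mixed, and $\tau[\kappa_L']\gtrsim N^{1-\nu}$. ∎

**Remark E.2 (Order one).** Let $\varphi$ have order $1$. By Lemma C.1, for $l\ge1$ and small $u$,
$$1-g_l(1-u)=u\sum_{n\ge0}\tau[g_l](n+1)(1-u)^n\asymp u\log(1/u).$$
Composing these estimates gives, for points of the sphere at small distance $\delta$,
$$k_L(x,x)+k_L(y,y)-2k_L(x,y)\asymp\delta^2\log^{L-1}(1/\delta).$$
Equivalent kernels have comparable increments. For the Matérn kernel of order $\nu$, the increments are of order $\delta^{2\nu}$ if $\nu<1$, $\delta^2\log(1/\delta)$ if $\nu=1$, and $\delta^2$ if $\nu>1$. Hence, for $L\ge3$, the space $\mathcal H_{k_L}$ is not equivalent to any $\mathcal M^\nu(\mathbb S^d)$.
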